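\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mylem}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Poisson-Type Bounds on the Spectral Norm]{Poisson-Type Bounds on the Spectral Norm of Structured Random Matrices with Gaussian or Exponential-Power Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times n$ symmetric random matrix with independent centered entries and an arbitrary variance profile. The entries are Gaussian, or are Gaussian scale mixtures with tails of order $e^{-u^{\alpha}}$, $0<\alpha<2$, such as two-sided exponential variables. We prove that at every level $t$ above the free spectral edge, $-\log\PP\{\|X\|\le t\}$ is comparable to the expected number of eigenvalues outside $[-t,t]$, up to changing $t$ by a factor $1+\eps$. The constants depend neither on $n$ nor on the profile, so the result covers probabilities that are exponentially small in $n$. When the standardized entries also have bounded densities, we deduce that $\|X\|$ is stochastically dominated, at all levels, by a constant multiple of the largest Euclidean norm of a row.
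\end{abstract}

\maketitle

\section{Introduction and Main Result}

For Wigner matrices, the distribution of the spectral norm $\|X\|$ is understood in great detail. Much less is known for structured random matrices, whose entries are independent but have different variances. Let $X$ be the $n\times n$ symmetric matrix with $X_{ij}=b_{ij}\xi_{ij}$. Here $\{\xi_{ij}:i\le j\}$ are independent, centered and of unit variance, and the $b_{ij}=b_{ji}\ge0$ are deterministic and not all zero. Set
$$
\sigma=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2},\qquad b_i=\max_jb_{ij},\qquad \sigma_*=\max_ib_i .
$$
This paper concerns the distribution function $\PP\{\|X\|\le t\}$. We first recall what is known about it.

For Gaussian entries, Bandeira and van Handel \cite{BvH} proved that
\begin{align}\label{bvh}
\PP\{\|X\|\ge(2+\eps)\sigma+t\}\le n\exp\big(-c(\eps)t^2/\sigma_*^2\big).
\end{align}
Bandeira, Boedihardjo and van Handel \cite{BBvH} showed that, up to an error which grows with $n$, the norm is bounded by that of an associated free operator. By Lehner's formula \cite{Lehner}, the latter equals
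\begin{align}\label{rho}
\varrho=\inf_{w\in(0,\infty)^n}\ \max_i\Big(\frac1{w_i}+\sum_jb_{ij}^2w_j\Big).
\end{align}
We call $\varrho$ the \emph{free edge} and take (\ref{rho}) as its definition. One always has $\sigma\le\varrho\le2\sigma$. Lata{\l}a, van Handel and Youssef \cite[Corollary 1.4]{LvHY} obtained the dimension-free comparison
\begin{align}\label{lvhy}
\PP\{\|X\|\ge t\}\le C\,\PP\Big\{\max_i|Xe_i|\ge t/C\Big\},
\end{align}
where $|Xe_i|$ is the Euclidean norm of the $i$th row, and extended it to a class of heavier tails. Two-sided estimates of all moments of $\|X\|$, for entries with regularly growing moments, were recently given by Meller \cite{Meller}.

For sub-exponential entries, Dai, Su and Wang \cite{DSW} proved by chaining that $\|X\|$ has an exponential tail beyond the level
$$
C\Big(\max_i\|X_{ii}\|_{\psi_1}\log n+\max_{i\ne j}\|X_{ij}\|_{\psi_1}\sqrt n\Big);
$$
see \cite{DS} for subsequent deviation inequalities. They asked for tail bounds that reflect the structure of the matrix, for bounds in the opposite direction, and for a replacement of Slepian's inequality.

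These results give no lower bound on $\PP\{\|X\|\le t\}$ when $t$ is well below the typical size of $\|X\|$. For a sparse matrix this is a wide range. Suppose, for instance, that $(b_{ij})$ is the adjacency matrix of a $d$-regular graph and the entries are Gaussian. Then $\varrho=2\sqrt d$, while $\|X\|$ is of order $\sqrt{\log n}$ as $n\to\infty$ with $d$ fixed. Between these two levels lie many outlying eigenvalues. Write
$$
N(t)=\#\{i:|\lambda_i(X)|>t\}.
$$
If the outliers formed a Poisson process, we would have $\PP\{\|X\|\le t\}=e^{-\E N(t)}$. We shall show that this prediction is essentially correct for every profile, in every dimension, all the way down to the free edge.

Throughout the paper we make the following assumption, unless stated otherwise.

\medskip
\noindent\textbf{Assumption (A).} \emph{We have $\xi_{ij}=\sqrt{\eta_{ij}}\,g_{ij}$, where the $g_{ij}$ are standard Gaussian, $\eta_{ij}\ge0$, $\E\eta_{ij}=1$, and all these variables are independent for $i\le j$. For some $0<\alpha\le2$ and $K\ge1$,
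\begin{align}\label{tails}
K^{-1}e^{-Ku^\alpha}\le\PP\{|\xi_{ij}|\ge u\}\le Ke^{-u^\alpha/K},\qquad u\ge0 .
\end{align}
If $\alpha=2$, we require $\eta_{ij}=1$.}
\medskip

After normalization, this covers the laws with density proportional to $e^{-|x|^\alpha}$ for $0<\alpha\le2$ (see \cite{ENT}). In particular it covers the Gaussian and the two-sided exponential laws. Our main result is the following.

\begin{mytheo}\label{main}
Assume (A) and let $0<\eps\le1$. There is a constant $C=C(\eps,\alpha,K)$ such that for every $t\ge\varrho$, with $\kappa=C(\sigma_*/t)^\alpha$,
\begin{align}
\PP\{\|X\|\le(1+\eps)t\}&\ge\exp\big(-\kappa\,\E N(t)\big),\label{lower}\\
\PP\{\|X\|\le t\}&\le\exp\big(-\kappa^{-1}\,\E N((1+\eps)t)\big).\label{upper}
\end{align}
\end{mytheo}

Since $\sigma_*\le\varrho$, we always have $\kappa\le C$. If $\sigma_*\le C^{-1/\alpha}\varrho$, a condition which does not involve $n$, both inequalities hold with $\kappa=1$. In that case let $\Pi$ be the largest point of a Poisson process with the same intensity as $\{|\lambda_i(X)|\}$, with $\Pi=0$ if the process is empty. Under the quantile coupling,
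$$
\frac1{1+\eps}\le\frac{\max(\|X\|,\varrho)}{\max(\Pi,\varrho)}\le1+\eps\qquad\text{almost surely}.
$$
The threshold $\varrho$ cannot be replaced by $\theta\varrho$ for any fixed $\theta<1$; see Section 5.2. An estimate of the expected number of outliers gives the following explicit bound.

\begin{mycor}\label{explicit}
Assume (A) and let $0<\eps\le1$. For every $t\ge(2+\eps)\sigma$,
$$
\PP\{\|X\|\le t\}\ge\exp\Big(-C\sum_ie^{-c(t/b_i)^\alpha}\Big),
$$
where $C,c>0$ depend only on $\eps,\alpha,K$.
\end{mycor}

In Section 5 we also treat the levels below the edge, at the price of a constant factor. If (A) holds and the densities of the $\xi_{ij}$ are bounded by $K$, then
\begin{align}\label{dom}
\PP\{\|X\|\le t\}\le\PP\Big\{\max_i|Xe_i|\le t\Big\}\le\PP\{\|X\|\le C(\alpha,K)t\}\qquad\text{for all }t>0 .
\end{align}
Thus the factor in front of the probability in (\ref{lvhy}) can be removed, and the comparison extends to all small ball probabilities. An inequality of Slepian type follows.

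Let us describe the method. The substance of Theorem \ref{main} is (\ref{lower}). It resembles the Lov\'asz local lemma, which Bilu and Linial \cite{BL} used to find signings of $d$-regular graphs with norm $O(\sqrt{d\log^3d})$. An outlier, however, is not a local event, because its eigenvector may be spread over arbitrarily many coordinates. We reweight the Gaussian law by a convex spectral potential which vanishes up to slightly beyond $t$ and has a logarithmic barrier at $(1+\eps)t$. Integration by parts gives an inequality for the force exerted by the barrier. Above the free edge its linear part is a strict contraction, and its nonlinear part is controlled by the curvature of the barrier itself. This bounds the force by the number of outliers.

Partition functions with convex spectral potentials on operator norm balls, combined with weighted Poincar\'e inequalities, were used by Akbas and Sra \cite{AS} to prove small ball estimates of order $e^{-cn}$. The combination of integration by parts with variance bounds for the resolvent is classical; see for example \cite{HT}. The new point here is that every error term is proportional to the expected number of outliers, which may be arbitrarily small compared with $n$.

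Section 2 collects notation and lemmas. Section 3 treats Gaussian matrices. Theorem \ref{main} and Corollary \ref{explicit} are proved in Section 4. Section 5 contains the proof of (\ref{dom}) and a discussion of the hypotheses.

\section{Basic Lemmas}

We write $\|\cdot\|_F$ for the Frobenius norm and $x_+=\max(x,0)$. Functions of symmetric matrices are defined by the spectral theorem. Recall that $Y\mapsto\Tr\psi(Y)$ is convex whenever $\psi$ is. For $t>0$ put
$$
L(t)=-\log\PP\{\|X\|\le t\},\qquad M(t)=\E\Tr\big(X^2/t^2-I\big)_+ .
$$
The letters $C,c$ denote positive constants that depend at most on $\eps,\alpha,K$ and may change from line to line. Terms such as $e^{-c(t/b_i)^\alpha}$ are read as $0$ when $b_i=0$. We use the Harris and Bennett inequalities as stated in \cite[Theorems 2.15 and 2.9]{BLM}.

The first lemma lists three known facts. Part (i) is the Brascamp--Lieb inequality \cite{BrL}; see \cite{BoL} for (i) and (ii) on convex domains. Part (iii) is due to Harg\'e \cite{Harge}.

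\begin{mylem}\label{lc}
Let $\nu$ be a probability measure with density $e^{-V}$ on an open convex subset of a Euclidean space. Suppose that $V$ is of class $C^2$ and $\nabla^2V\ge\theta I$ for some $\theta>0$.
\begin{enumerate}
\item[(i)] Let $u\in L^2(\nu)$ be of class $C^1$. If a function $\Gamma$ satisfies $(du[W])^2\le\Gamma\,\nabla^2V[W,W]$ at every point and for every direction $W$, then $\Var_\nu u\le\E_\nu\Gamma$.
\item[(ii)] If $u$ is $B$-Lipschitz, then $\nu\{u-\E_\nu u>x\}\le e^{-\theta x^2/(2B^2)}$ for $x>0$.
\item[(iii)] If $\nu$ has an even log-concave density with respect to a centered Gaussian measure $\gamma$, then $\E_\nu u\le\E_\gamma u$ for every convex $u$.
\end{enumerate}
\end{mylem}

The easier direction of our comparison follows from concentration of measure.

\begin{mylem}\label{easy}
For any symmetric matrix with independent entries on and above the diagonal, any $t>0$ and $0<\eps\le1$,
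\begin{align}\label{easy1}
\E N((1+\eps)t)\le32\eps^{-2}L(t).
\end{align}
If $X_{ij}=b_{ij}g_{ij}$, then also
\begin{align}\label{easy2}
\E\sum_i(|\lambda_i(X)|-t)_+^2\le8\sigma_*^2L(t).
\end{align}
\end{mylem}

\begin{proof}
Let $\zeta$ be a standard Gaussian vector, or a vector with independent coordinates in $[0,1]$. For a closed convex set $A$ one has $\E\exp(\operatorname{dist}(\zeta,A)^2/4)\le1/\PP\{\zeta\in A\}$; see \cite{Maurey,Talagrand}. By Jensen's inequality,
\begin{align}\label{dist}
\E\operatorname{dist}(\zeta,A)^2\le-4\log\PP\{\zeta\in A\}.
\end{align}
The squared Frobenius distance from $X$ to the ball $\{\|\cdot\|\le t\}$ is $\sum_i(|\lambda_i(X)|-t)_+^2$. The map $(g_{ij})_{i\le j}\mapsto X$ is $\sqrt2\sigma_*$-Lipschitz, so (\ref{easy2}) follows.

For (\ref{easy1}) we may assume $L(t)<\infty$. Obtain $X'$ from $X$ by independently resampling each entry with $|X_{ij}|>t$ from its law conditioned on $[-t,t]$. Since $\|X\|\le t$ forces all entries into $[-t,t]$,
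$$
L(t)=L'(t)-\sum_{i\le j}\log\PP\{|X_{ij}|\le t\}\ge L'(t)+\sum_{i\le j}\PP\{|X_{ij}|>t\},
$$
where primes refer to $X'$. By (\ref{dist}), $\eps^2t^2\,\E N'((1+\eps)t)\le32t^2L'(t)$. Finally, $N\le N'+\operatorname{rank}(X-X')$, and this rank is at most twice the number of resampled entries.
\end{proof}

The free edge enters the proofs through the following weights.

\begin{mylem}\label{weights}
Suppose that $\varrho\le1$. Let $0<\eps\le1$ and $z=1+\eps/2$. There are vectors $w,m,y$ with $1/z\le m_j\le w_j\le8/\eps$ and $\eps/6\le y_j\le12/\eps$ such that for all $j$,
\begin{gather}
\frac1{w_j}+\sum_kb_{jk}^2w_k\le1+\frac\eps4,\label{w}\\
\frac1{m_j}+\sum_kb_{jk}^2m_k=z,\qquad\sum_kb_{jk}^2(y_j+y_k)m_k\le zy_j.\label{my}
\end{gather}
\end{mylem}

\begin{proof}
Let $S=(b_{jk}^2)$. Choose $w^0$ for which the maximum in (\ref{rho}) is at most $1+\eps/8$, and set $1/w_j=1/w_j^0+\eps/8$. This gives (\ref{w}). The continuous map $m\mapsto(1/(z-(Sm)_j))_j$ sends $\prod_j[0,w_j]$ into itself. It therefore has a fixed point $m$, and $m_j\ge1/z$. For $v=w-m$,
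$$
v_j=w_jm_j\Big(\frac1{m_j}-\frac1{w_j}\Big)\ge m_j^2\Big(\frac\eps4+(Sv)_j\Big).
$$
Put $y_j=v_j/m_j$. Then $y$ has the stated bounds and $(Sv)_j\le y_j/m_j$. Hence $y_j(Sm)_j+(Sv)_j\le zy_j$, which is the second part of (\ref{my}).
\end{proof}

Next we bound $M$ without reference to the dimension. We apply the moment comparison of \cite{BvH} to one row at a time.

\begin{mylem}\label{count}
If $0<\eps\le1$ and $t\ge(2+\eps)\sigma$, then $M(t)\le C\sum_ke^{-c(t/b_k)^\alpha}$.
\end{mylem}

\begin{proof}
Relabel the indices so that $b_1\le\dots\le b_n$, and let $X_k$ be the leading $k\times k$ submatrix. We claim that for every integer $p\ge1$,
\begin{align}\label{diag}
\E(X_k^{2p})_{kk}\le\big(2\sigma+C_1b_kp^{1/\alpha}\big)^{2p},\qquad C_1=C_1(\alpha,K).
\end{align}
We may assume $b_k>0$ and $p\ge2$. Let $g$ be standard Gaussian. By (\ref{tails}), $\E\xi_{ij}^{2l}\le(Cl)^{2l/\alpha}$, while $\E g^{2l}\ge(l/e)^l$ and $\E\xi_{ij}^2=1$. Hence, for a suitable $B=Cb_kp^{1/\alpha-1/2}\ge b_k$,
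$$
\E X_{ij}^{2l}\le b_{ij}^2B^{2l-2}\,\E g^{2l}\qquad(i,j\le k,\ 1\le l\le p).
$$
Rescale so that $B=1$, and expand the left side of (\ref{diag}) over closed walks from $k$. Only walks using each edge an even number of times contribute. Group them by shape, that is, by the walk obtained on labelling the vertices in order of appearance. Consider a shape with $q\le p+1$ vertices. Keep the factor $b_{ij}^2$ on the $q-1$ edges that lead to new vertices, and bound it by $1$ on the other edges. Summing over the vertices, this shape contributes at most $\sigma^{2(q-1)}$ times its product of Gaussian moments.

On $r=\lceil\sigma^2\rceil+p$ vertices there are $(r-1)\cdots(r-q+1)\ge\sigma^{2(q-1)}$ walks of this shape from a given vertex. So the left side of (\ref{diag}) is at most $\E\|Y\|^{2p}$, where $Y$ is an $r\times r$ symmetric matrix with standard Gaussian entries. By \cite[Lemma 2.2]{BvH}, $\E\|Y\|^{2p}\le(2\sqrt r+2\sqrt{2p})^{2p}$. This proves (\ref{diag}).

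Let $\psi(x)=(x^2/t^2-1)_+$, with subgradient $\psi'(x)=2xt^{-2}\mathbf 1_{\{|x|>t\}}$. By convexity,
\begin{align*}
\Tr\psi(X_k)-\Tr\psi(X_{k-1})&\le\Tr\big[\psi'(X_k)(X_k-X_{k-1}\oplus0)\big]\\
&=2\big(X_k\psi'(X_k)\big)_{kk}-X_{kk}\,\psi'(X_k)_{kk}\\
&\le3\big(X_k\psi'(X_k)\big)_{kk}\le6t^{-2p}(X_k^{2p})_{kk}.
\end{align*}
In the last line we used that $|x|$ and $|\psi'(x)|$ are positively correlated under the spectral measure of $X_k$ at $e_k$. Take $p=\lfloor(\eps t/(6C_1b_k))^\alpha\rfloor$. If $p\ge1$, then (\ref{diag}) bounds the expected increment by $6(1-\eps/6)^{2p}$. If $p=0$, the same bound follows by using the exponent $2$, since $\E(X_k^2)_{kk}\le t^2$. Summing over $k$ finishes the proof.
\end{proof}

As a consequence, the convex quantity $M$ is controlled by the number of outliers.

\begin{mylem}\label{MN}
Put $A=2^\alpha K$. For every $t>0$,
\begin{align}\label{Mlow}
M(t)\ge3\sum_j\PP\Big\{\max_k|X_{jk}|\ge2t\Big\}\ge\frac3K\sum_je^{-A(t/b_j)^\alpha}.
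\end{align}
If $t\ge\sigma$, then $M(t)\le C(\alpha,K)\,\E N(t)$.
\end{mylem}

\begin{proof}
Take $t=1$. Jensen's inequality gives $\Tr(X^2-I)_+\ge\sum_j((X^2)_{jj}-1)_+$, and (\ref{Mlow}) follows from (\ref{tails}). Now let $\sigma\le1$. For $u\ge3$ we have $M(1)\le u^2\E N(1)+u^2M(u)$. Since $b_j\le1$, Lemma \ref{count} and (\ref{Mlow}) show that $u^2M(u)\le M(1)/2$ for a sufficiently large $u=u(\alpha,K)$.
\end{proof}

Finally, we record the effect of decreasing the profile. Subscripts on $L$ and $M$ indicate which profile is used.

\begin{mylem}\label{shrink}
Let $0\le a_{jk}\le b_{jk}$, with $a_{jk}>0$ whenever $b_{jk}>0$. Then
$$
M_a(t)\le M_b(t),\qquad L_b(t)\le L_a(t)+\sum_{j\le k:\ b_{jk}>0}\log\frac{b_{jk}}{a_{jk}} .
$$
The first inequality holds also if some additional $a_{jk}$ vanish.
\end{mylem}

\begin{proof}
The quantity $M(t)$ is an even convex function of each coefficient, which proves the first inequality. For $0<a\le b$, the density of $bg$ is at least $a/b$ times that of $ag$. Apply this to each entry, conditionally on the $\eta_{jk}$.
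\end{proof}

\section{Gaussian Random Matrices}

In this section $X_{jk}=b_{jk}g_{jk}$. This case contains the main idea of the paper.

\begin{mytheo}\label{gauss}
For $0<\eps\le1$ there are $\delta,C>0$, depending only on $\eps$, such that if $\varrho\le1$ and $\sigma_*\le\delta$, then
$$
L(1+\eps)\le C\sigma_*^2M(1).
$$
\end{mytheo}

\begin{proof}
Let $z=1+\eps/2$ and $\ell=1+\eps$, and take $m,y$ from Lemma \ref{weights}. We shall choose first a large $\beta\ge4$ and then a small $\delta\le1$, both in terms of $\eps$. In Steps 1--4 the constants $C,c$ do not depend on $\beta$ or $\delta$.

\medskip
\emph{Step 1: the barrier.} For $|x|<\ell$ define
$$
F(x)=\frac{(x-z)_+^2}{(\ell-z)^2(\ell-x)},\qquad f(x)=\frac1{\ell-x}-F(x),\qquad\phi(x)=\int_0^{|x|}F(u)\,du .
$$
The function $f$ equals $1/(\ell-x)$ for $x\le z$ and continues along its tangent line for $x>z$. So $f$ and $f'$ take values in $[0,C]$. The function $F$ is nonnegative, nondecreasing and $C^1$. The function $\phi$ is even, convex and $C^2$, with $\phi'(x)=F(x)-F(-x)$ and $e^{-\phi(x)}\le C(\ell-|x|)$.

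Write $F[x,x']$ for the divided difference of $F$. The divided difference of $1/(\ell-x)$ is the product of its two values. Therefore
\begin{align}\label{dd}
F[x,x']=F(x)F(x')+F(x)f(x')+f(x)F(x')+r(x,x'),
\end{align}
where $r(x,x')=f(x)f(x')-f[x,x']$. The remainder vanishes when $x,x'\le z$, so
\begin{align}\label{r}
|r(x,x')|\le C\big(\mathbf 1_{\{x>z\}}+\mathbf 1_{\{x'>z\}}\big).
\end{align}

We work in the space of symmetric matrices that vanish wherever $b_{jk}=0$, equipped with the Frobenius norm. Put
$$
\omega(Y)=e^{-\beta\Tr\phi(Y)}\mathbf 1_{\{\|Y\|<\ell\}},\qquad Z(\tau)=\E\,\omega(\tau X),\quad0\le\tau\le1 .
$$
Then $Z(0)=1$, $Z(\tau)>0$ and $L(\ell)\le-\log Z(1)$. Let $\nu=\nu_\tau$ be the probability measure with density $\omega/Z(\tau)$ with respect to the law of $\tau X$. For $Y$ with law $\nu$ we use the matrices
$$
F=F(Y),\quad f=f(Y),\quad G=(\ell-Y)^{-1}=F+f,\quad H=\phi'(Y),\quad P=\mathbf 1_{(z,\ell)}(Y),
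$$
and the numbers
$$
q_j=\E_\nu G_{jj},\qquad h_j=\E_\nu F_{jj},\qquad p_j=\E_\nu P_{jj},\qquad a_j=h_j+p_j .
$$
Our goal is to bound $\sum_jh_j$, which measures the force of the barrier, in terms of $\sum_jp_j$.

The measure $\nu$ is invariant under conjugation by diagonal sign matrices and under $Y\mapsto-Y$. Since $H=F(Y)-F(-Y)$, it follows that
\begin{align}\label{sym}
\E_\nu F_{jk}=\E_\nu G_{jk}=0\quad(j\ne k),\qquad2\E_\nu[F_{jk}H_{jk}]=\E_\nu H_{jk}^2\quad(\text{all }j,k).
\end{align}

Fix $\tau>0$. Let $s_{jk}=\tau^2b_{jk}^2$ for $j\ne k$ and $s_{jj}=\tau^2b_{jj}^2/2$. Then $\sum_ks_{jk}\le1$ and $s_{jk}\le\tau^2b_j^2\le\delta^2$. Let $D_{jk}$ be the derivative in the direction $e_je_k^T+e_ke_j^T$. Gaussian integration by parts gives, for $\Psi=G$ and for $\Psi=F$,
\begin{align}\label{ibp}
\E_\nu(Y\Psi)_{jj}=\sum_ks_{jk}\,\E_\nu\big[D_{jk}\Psi_{jk}-2\beta\Psi_{jk}H_{jk}\big].
\end{align}
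There are no boundary terms. Indeed, $\omega(Y)\le C^\beta(\ell-\|Y\|)^\beta$ on the ball and $\beta\ge4$, so $\omega$ and $\omega\Psi$, extended by zero, are $C^1$ with compact support. The same bound shows that all expectations below are finite.

Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $Y$. We shall use the formula (see \cite[Theorem V.3.3]{Bhatia})
\begin{align}\label{dk}
dF_{jk}[W]=\sum_{i,l}F[\lambda_i,\lambda_l]\,\langle u_i,Wu_l\rangle\,u_i(j)u_l(k),
\end{align}
and its analogues for $f$ and $\phi'$. It shows that $Y\mapsto f(Y)$ is $C$-Lipschitz in the Frobenius norm. If $e^{-V}$ is the Lebesgue density of $\nu$, we have the two lower bounds
\begin{align}\label{hess}
\nabla^2V[W,W]\ge\frac{\|W\|_F^2}{2\delta^2},\qquad\nabla^2V[W,W]\ge\beta\sum_{i,l}F[\lambda_i,\lambda_l]\langle u_i,Wu_l\rangle^2 .
\end{align}
The first comes from the Gaussian density. The second comes from the barrier, since $\phi'-F$ is nondecreasing.

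\medskip
\emph{Step 2: variances.} We claim that if $q_j\le m_j$ for all $j$, then for all $j,k$,
\begin{align}\label{var}
\E_\nu F_{jj}^2\le Ca_j,\qquad\Var_\nu F_{jk}\le\frac{C(a_j+a_k)}\beta,\qquad\Var_\nu G_{jk}\le C\Big(\frac1\beta+\delta^2\Big).
\end{align}
Apply the Cauchy--Schwarz inequality to (\ref{dk}), and use Lemma \ref{lc}(i) with the second bound in (\ref{hess}). Together with (\ref{dd}) and (\ref{r}), this yields
$$
\beta\Var_\nu F_{jk}\le\E_\nu\sum_{i,l}F[\lambda_i,\lambda_l]u_i(j)^2u_l(k)^2\le\E_\nu[F_{jj}F_{kk}]+C(a_j+a_k).
$$
For $k=j$ we get $(1-1/\beta)\E_\nu F_{jj}^2\le h_j^2+Ca_j$. Since $h_j\le q_j\le C$, the first bound in (\ref{var}) follows. Substituting it into the last display gives the second. For the third, note that $a_j\le C$, and that $\Var_\nu f_{jk}\le C\delta^2$ by Lemma \ref{lc}(i) and the first bound in (\ref{hess}).

\medskip
\emph{Step 3: the mean resolvent.} We show that $q_j<m_j$ for all $j$ and all $\tau\in[0,1]$. The $q_j$ are continuous in $\tau$, and at $\tau=0$ they equal $1/\ell<m_j$. If the claim fails, there is a $\tau>0$ at which $q_k\le m_k$ for all $k$, with equality for some $k=j$. At this $\tau$, (\ref{ibp}) reads
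$$
\ell m_j-1=\sum_ks_{jk}\,\E_\nu\big[G_{jj}G_{kk}+G_{jk}^2-2\beta G_{jk}H_{jk}\big].
$$
By (\ref{sym}),
$$
-2\E_\nu[G_{jk}H_{jk}]=\E_\nu\big[-H_{jk}^2-2f_{jk}H_{jk}\big]\le\E_\nu f_{jk}^2,
$$
and $\sum_ks_{jk}f_{jk}^2\le C\delta^2$. We bound the remaining terms by (\ref{sym}) and (\ref{var}), noting that $s_{jj}\E_\nu G_{jj}^2\le C\delta^2$. With (\ref{my}) we obtain
$$
\ell m_j-1\le m_j\sum_ks_{jk}m_k+C\Big(\frac1\beta+\beta\delta^2\Big)\le zm_j-1+C\Big(\frac1\beta+\beta\delta^2\Big).
$$
As $(\ell-z)m_j\ge\eps/3$, this is impossible when $\beta$ is large and $\beta\delta^2$ is small. In particular, (\ref{var}) holds for every $\tau\in(0,1]$.

\medskip
\emph{Step 4: the force of the barrier.} By (\ref{dk}),
$$
D_{jk}F_{jk}=\sum_{i,l}F[\lambda_i,\lambda_l]\big(u_i(j)^2u_l(k)^2+u_i(j)u_i(k)u_l(j)u_l(k)\big).
$$
Insert (\ref{dd}). To bound the remainder, use (\ref{r}) and
$$
2|u_i(j)u_i(k)u_l(j)u_l(k)|\le u_i(j)^2u_l(k)^2+u_i(k)^2u_l(j)^2 .
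$$
Since $F_{jj}F_{kk}\ge0$, we get
$$
D_{jk}F_{jk}\le F_{jj}G_{kk}+G_{jj}F_{kk}+F_{jk}^2+2F_{jk}f_{jk}+C(P_{jj}+P_{kk}).
$$
Also $xF(x)\ge\ell F(x)-\mathbf 1_{\{x>z\}}$. Now apply (\ref{ibp}) with $\Psi=F$ and discard its last term, which is nonpositive by (\ref{sym}). Multiplying by $y_j$ and summing over $j$ gives
\begin{align}\label{force}
\ell\sum_jy_jh_j\le I_1+I_2+C\sum_jp_j,
\end{align}
where
$$
I_1=\sum_{j,k}s_{jk}(y_j+y_k)\E_\nu[F_{jj}G_{kk}],\qquad I_2=\sum_{j,k}y_js_{jk}\E_\nu\big[F_{jk}^2+2F_{jk}f_{jk}\big].
$$

We begin with $I_2$. For $j\ne k$ we have $\E_\nu F_{jk}^2=\Var_\nu F_{jk}$, while $s_{jj}\E_\nu F_{jj}^2\le C\delta^2a_j$. The matrix $F$ is positive semidefinite, so $2|F_{jk}|\le F_{jj}+F_{kk}$. Moreover $\sum_ks_{jk}|f_{jk}|\le C\delta$ by the Cauchy--Schwarz inequality. Hence (\ref{var}) gives
\begin{align}\label{I2}
I_2\le C\Big(\frac1\beta+\delta\Big)\sum_ja_j .
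\end{align}

For $I_1$, write $G_{kk}=q_k+(F_{kk}-h_k)+(f_{kk}-\E_\nu f_{kk})$. By Step 3 and (\ref{my}), the first term contributes at most $z\sum_jy_jh_j$. By (\ref{var}), the second contributes at most $C\beta^{-1}\sum_ja_j$. The third contributes $\sum_j\E_\nu[F_{jj}U_j]$, where
$$
U_j=\sum_ks_{jk}(y_j+y_k)(f_{kk}-\E_\nu f_{kk}).
$$
The function $U_j$ is centered and bounded by $C$. Its Lipschitz constant is at most $C(\sum_ks_{jk}^2)^{1/2}\le C\tau b_j$. By Lemma \ref{lc}(ii),
\begin{align}\label{pi}
\pi_j:=\nu\{U_j>\eps y_j/4\}\le\exp\big(-c/(\delta\tau b_j)^2\big).
\end{align}
Splitting according to this event and using (\ref{var}),
$$
\E_\nu[F_{jj}U_j]\le\frac\eps4y_jh_j+C\sqrt{a_j\pi_j}\le\frac\eps4y_jh_j+\frac{a_j}\beta+C\beta\pi_j .
$$
We insert these estimates and (\ref{I2}) into (\ref{force}). Since $\ell-z=\eps/2$,
$$
\frac\eps4\sum_jy_jh_j\le C\Big(\frac1\beta+\delta\Big)\sum_jh_j+C\sum_jp_j+C\beta\sum_j\pi_j .
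$$
Recall that $y_j\ge\eps/6$. For large $\beta$ and small $\delta$, the first term on the right is absorbed by the left side. Thus
\begin{align}\label{h}
\sum_jh_j\le C\sum_jp_j+C\beta\sum_j\pi_j .
\end{align}

\medskip
\emph{Step 5: conclusion.} Fix $\beta=\beta(\eps)$ as required above. The function $\omega$ is even and log-concave, so Lemma \ref{lc}(iii) gives
$$
\sum_jp_j\le\frac{\E_\nu\Tr(Y^2-I)_+}{z^2-1}\le CM(1/\tau).
$$
For small $\delta$, (\ref{pi}) gives $\pi_j\le e^{-4/(\tau b_j)^2}\le C\,\PP\{\tau b_j|g|\ge2\}$. Hence $\sum_j\pi_j\le CM(1/\tau)$ by (\ref{Mlow}). Since $M(1/\tau)\le\tau^2M(1)$, we conclude from (\ref{h}) and the symmetry of $\nu$ that
$$
-\frac d{d\tau}\log Z(\tau)=\frac\beta\tau\,\E_\nu\Tr(YH)\le\frac{2\beta\ell}\tau\sum_jh_j\le C\tau M(1).
$$
Integration over $\tau$ yields
\begin{align}\label{basic}
L(1+\eps)\le CM(1).
\end{align}

It remains to gain the factor $\sigma_*^2$. Let $\theta=(1+\eps)^{1/3}$. Decreasing $\delta$ if necessary, apply (\ref{basic}), with $\theta-1$ in place of $\eps$, to both $X/\theta^2$ and $X$. With (\ref{easy2}) this gives
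$$
L(\theta^3)\le CM(\theta^2)\le C\,\E\sum_i(|\lambda_i(X)|-\theta)_+^2\le C\sigma_*^2L(\theta)\le C\sigma_*^2M(1).
$$
The proof is complete.
\end{proof}

\section{Random Matrices with Exponential-Power Tails}

We now condition on the variables $\eta_{jk}$. The resulting Gaussian profile is very inhomogeneous, which does no harm because Theorem \ref{gauss} is dimension-free. The point to check is that, for $\alpha<2$, a row with atypical conditional variances is much less likely than a row with a large entry.

\begin{proof}[Proof of Theorem \ref{main}]
We first prove that
\begin{align}\label{LM}
L((1+\eps)t)\le C(\sigma_*/t)^\alpha M(t)\qquad\text{for all }t\ge\varrho .
\end{align}
By scaling we may take $t=1$, so that $\sigma_*\le\sigma\le1$. Put $Q=\sum_j\exp(-Ab_j^{-\alpha})$. By (\ref{Mlow}), $Q\le KM(1)$. Let $\delta_0=\delta_0(\eps,\alpha,K)$ be a small constant.

\medskip
\emph{Case 1: $\sigma_*\le\delta_0$.} For $\alpha=2$, (\ref{LM}) is Theorem \ref{gauss}. Let $\alpha<2$ and $v_{jk}=b_{jk}^2\eta_{jk}$. For $x,u>0$,
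$$
\PP\{\eta_{jk}>x\}\,\PP\{|g|\ge u/\sqrt x\}\le\PP\{|\xi_{jk}|\ge u\}\le Ke^{-u^\alpha/K}.
$$
Using $\PP\{|g|\ge r\}\ge ce^{-r^2}$ and choosing $u^{2-\alpha}=x/(2K)$, we get
$$
\PP\{\eta_{jk}>x\}\le C\exp\big(-cx^{\alpha/(2-\alpha)}\big).
$$
Therefore there is a $B=B(\alpha,K)$ such that
\begin{align}\label{trunc}
\PP\{v_{jk}>Bb_{jk}^\alpha\}\le C\exp\big(-(2A+1)b_{jk}^{-\alpha}\big)\le Cb_{jk}^2\exp(-2Ab_j^{-\alpha}).
\end{align}
With $w$ from Lemma \ref{weights}, define the events
$$
\Omega_j=\Big\{v_{jk}\le Bb_{jk}^\alpha\text{ for all }k,\quad\sum_kv_{jk}w_k\le\sum_kb_{jk}^2w_k+\frac\eps4\Big\},\qquad\Omega=\bigcap_j\Omega_j .
$$
If $b_j=0$, then $\Omega_j$ always holds. Otherwise consider the independent variables $\zeta_k=w_k\min(v_{jk},Bb_{jk}^\alpha)$. They satisfy $0\le\zeta_k\le Cb_j^\alpha$, $\E\zeta_k\le b_{jk}^2w_k$ and $\sum_k\E\zeta_k^2\le Cb_j^2$. For independent variables bounded by $D$, whose second moments sum to at most $V$, Bennett's inequality bounds the probability of an upper deviation $x$ by $(eV/(Dx))^{x/D}$. Hence
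$$
\PP\Big\{\sum_k(\zeta_k-\E\zeta_k)>\frac\eps4\Big\}\le\big(Cb_j^{2-\alpha}\big)^{cb_j^{-\alpha}}\le\exp(-2Ab_j^{-\alpha})
$$
if $\delta_0$ is small. Together with (\ref{trunc}), this gives $\PP(\Omega_j^c)\le C\exp(-2Ab_j^{-\alpha})\le1/2$. The events $\Omega_j$ are decreasing in $\eta=(\eta_{jk})$. By the Harris inequality,
\begin{align}\label{Omega}
-\log\PP(\Omega)\le2\sum_j\PP(\Omega_j^c)\le C\exp(-A\sigma_*^{-\alpha})\,Q\le C\sigma_*^\alpha M(1).
\end{align}

Given $\eta\in\Omega$, the matrix $X$ is Gaussian, with variances at most $B\sigma_*^\alpha$. By (\ref{w}), its free edge is at most $1+\eps/2$. For small $\delta_0$ we may apply Theorem \ref{gauss} to $X/(1+\eps/2)$, with $\eps/3$ in place of $\eps$. Since $(1+\eps/2)(1+\eps/3)\le1+\eps$, on $\Omega$ we have
$$
\PP\{\|X\|\le1+\eps\mid\eta\}\ge\exp(-C\sigma_*^\alpha M_\eta),\qquad M_\eta=\E\big[\Tr(X^2-I)_+\mid\eta\big].
$$
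By Lemma \ref{shrink}, $M_\eta$ is nondecreasing in $\eta$. So the Harris inequality gives $\E[M_\eta\mid\Omega]\le M(1)$. By Jensen's inequality,
$$
\PP\{\|X\|\le1+\eps\}\ge\PP(\Omega)\exp\big(-C\sigma_*^\alpha M(1)\big).
$$
In view of (\ref{Omega}), this proves (\ref{LM}).

\medskip
\emph{Case 2: $\sigma_*>\delta_0$.} Let $a_{jk}=\min(b_{jk},\delta_0)$. Case 1 applies to the profile $a$. Each row has at most $\delta_0^{-2}$ coefficients exceeding $\delta_0$, and each row having one contributes at least $\exp(-A\delta_0^{-\alpha})$ to $Q$. By Lemma \ref{shrink},
$$
L(1+\eps)\le L_a(1+\eps)+CQ\le CM_a(1)+CQ\le CM(1).
$$
As $\sigma_*>\delta_0$, (\ref{LM}) follows in this case too.

\medskip
Inequality (\ref{lower}) is now a consequence of (\ref{LM}) and Lemma \ref{MN}. For (\ref{upper}), let $\theta=(1+\eps)^{1/3}$. We use (\ref{easy1}), then (\ref{lower}), then (\ref{easy1}) again, each with $\theta-1$ in place of $\eps$:
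$$
\E N(\theta^3t)\le CL(\theta^2t)\le C(\sigma_*/t)^\alpha\,\E N(\theta t)\le C(\sigma_*/t)^\alpha L(t).
$$
This is (\ref{upper}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Let $t'=t/(1+\eps/5)$, so that $t'\ge(2+\eps/2)\sigma\ge\varrho$. By (\ref{LM}), $L(t)\le CM(t')$. Now apply Lemma \ref{count} with $\eps/2$ in place of $\eps$.
\end{proof}

\section{Extensions and discussion}

\subsection{Comparison at All Levels}

Below the free edge, the event $\{\|X\|\le t\}$ may force many entries to be smaller than usual. Up to a constant factor in $t$, the cost of this can be read off from the rows.

\begin{mytheo}\label{all}
Assume (A), and suppose that each $\xi_{jk}$ has a density bounded by $K$. Then there is a constant $C=C(\alpha,K)$ such that for every $t>0$,
$$
\PP\{\|X\|\le t\}\le\PP\Big\{\max_j|Xe_j|\le t\Big\}\le\PP\{\|X\|\le Ct\}.
$$
\end{mytheo}

\begin{proof}
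The first inequality is obvious. For the second, take $t=1$ and let $\mathcal R=\{\max_j|Xe_j|\le1\}$, an event of positive probability. For $j\le k$ with $b_{jk}>0$, consider the conditional law of $X_{jk}$ given $\mathcal R$. Let $v_{jk}=v_{kj}>0$ be its second moment, and let $\mathcal D_{jk}$ be its relative entropy with respect to the law of $X_{jk}$. All sums below omit the pairs with $b_{jk}=0$. We have $\sum_kv_{jk}\le1$. Relative entropy with respect to a product measure is superadditive, so
\begin{align}\label{ent}
\sum_{j\le k}\mathcal D_{jk}\le-\log\PP(\mathcal R).
\end{align}

Put $B=eK\sqrt{2\pi e}$ and $a_{jk}=\min(b_{jk},B\sqrt{v_{jk}})$, with $a_{jk}=0$ if $b_{jk}=0$. We claim that
\begin{align}\label{Djk}
\mathcal D_{jk}\ge\log\frac{b_{jk}}{a_{jk}}+K^{-1}\exp(-Ka_{jk}^{-\alpha}).
\end{align}
Suppose first that $a_{jk}<b_{jk}$. The density of $X_{jk}$ is at most $K/b_{jk}$, and a law with second moment $v$ has differential entropy at most $\frac12\log(2\pi ev)$. Hence
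$$
\mathcal D_{jk}\ge\log\frac{b_{jk}}{K\sqrt{2\pi ev_{jk}}}=\log\frac{b_{jk}}{a_{jk}}+1 .
$$
Suppose next that $a_{jk}=b_{jk}$. The conditional law is supported in $[-1,1]$, so
$$
\mathcal D_{jk}\ge-\log\PP\{|X_{jk}|\le1\}\ge\PP\{|X_{jk}|>1\},
$$
and (\ref{tails}) applies. This proves (\ref{Djk}).

The rows of the profile $a$ have Euclidean norm at most $B$. By Corollary \ref{explicit} with $\eps=1$, for $T\ge3B$,
$$
L_a(T)\le C\sum_{j\le k}\exp\big(-c(T/a_{jk})^\alpha\big).
$$
Since $a_{jk}\le B$, the right side is at most $K^{-1}\sum_{j\le k}\exp(-Ka_{jk}^{-\alpha})$ for a sufficiently large $T=T(\alpha,K)$. Lemma \ref{shrink}, (\ref{Djk}) and (\ref{ent}) now give $L(T)\le-\log\PP(\mathcal R)$.
\end{proof}

We obtain a comparison of Slepian type, in which an inequality between rows implies one between spectral norms.

\begin{mycor}
Let $X$ and $C$ be as in Theorem \ref{all}. For every $t>0$,
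\begin{align}\label{prod}
\prod_j\PP\{|Xe_j|\le t/C\}\le\PP\{\|X\|\le t\}\le\prod_j\PP\{|Xe_j|\le t\}^{1/2}.
\end{align}
Let $X'$ be any $n\times n$ symmetric matrix with independent entries on and above the diagonal. If $\PP\{|X'e_j|>t\}\ge\PP\{|Xe_j|>t\}$ for all $j$, then
$$
\PP\{\|X'\|\le t\}^2\le\PP\{\|X\|\le Ct\}.
$$
In particular, $\PP\{\|X'\|>t\}\ge\frac12\PP\{\|X\|>Ct\}$.
\end{mycor}

\begin{proof}
The events $\{|Xe_j|\le t/C\}$ are decreasing in the independent variables $|X_{jk}|$. So the left inequality in (\ref{prod}) follows from the Harris inequality and Theorem \ref{all}. The right inequality is Finner's generalized H\"older inequality \cite{Finner}: if each of a family of independent variables affects at most two of the events $E_j$, then $\PP(\bigcap_jE_j)\le\prod_j\PP(E_j)^{1/2}$. It applies to $X'$ as well, and combining it with the left inequality for $X$ gives the remaining assertions.
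\end{proof}

\subsection{Discussion}

Let $(b_{ij})$ be the adjacency matrix of a $d$-regular graph, so that $\varrho=2\sqrt d$. Corollary \ref{explicit}, together with the bound $L(t)\ge\sum_{i\le j}\PP\{|X_{ij}|>t\}$, gives under (A)
$$
cn\,e^{-Cd^{\alpha/2}}\le-\log\PP\{\|X\|\le(2+\eps)\sqrt d\}\le Cn\,e^{-cd^{\alpha/2}},
$$
for all $n$ and $d$ and for every such graph.

The behavior below the edge is different. Take Gaussian entries. By the usual moment computation, the mean spectral distribution of $X/\sqrt d$ tends to the semicircle law as $d\to\infty$. Hence (\ref{easy2}) gives $L((2-\eps)\sqrt d)\ge c(\eps)nd$ for large $d$, whereas $N(t)\le n$ for every $t$. Thus (\ref{lower}) fails, for small $\eps$, if the condition $t\ge\varrho$ is relaxed to $t\ge\theta\varrho$ with a fixed $\theta<1$.

Assumption (A) is more restrictive than the sub-exponential hypothesis of \cite{DSW}. We used the mixture representation to reduce to Gaussian matrices. We used the lower bound in (\ref{tails}) to compare exceptional events with the number of outliers. Inequality (\ref{easy1}) needs neither, but we do not prove (\ref{lower}) for general sub-exponential entries. In particular, our results do not cover random signs.

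\end{document}
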